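# Vector Optimization with Gaussian Process Bandits under Narrow Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the ordering cone determines the sample complexity of vector optimization with Gaussian process bandits. The existing guarantee grows with the ordering hardness $d_C$ of the cone, as $\tilde O(d_C^{2+D/\nu})$ for a Matérn-$\nu$ prior in $D$ dimensions. For $\nu>2$, fixed accuracy and a fixed small failure probability, we find the optimal dependence on an arbitrary cone, up to logarithmic factors. It is an explicit function of the widths of the cone, and $d_C$ does not determine it. If the cone is equally thin in $q\le 2D$ directions, the sample complexity is $\tilde\Theta(d_C^{2+\min\{q-1,\,2D-q\}/\nu})$. If $q>2D$, no evaluations are needed. Thus, shrinking the cone in more and more directions first makes the problem harder, then easier, and finally trivial.

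## 1 Introduction

In vector optimization, a convex cone $C$ specifies which changes of the objective vector count as improvements. A narrow cone describes a cautious user, who rejects a design only if another one is better under many weightings of the objectives. Ararat and Tekin (2023, Remark 2.3) suggest small cones for the screening stage of drug discovery.

Korkmaz, Yıldırım, Ararat and Tekin (2024) introduced the algorithm VOGP for objectives drawn from a Gaussian process (GP). They measure the price of a narrow cone by its *ordering hardness* $d_C$, the distance by which the unit ball must be translated to fit inside $C$. At fixed accuracy, their guarantee for a Matérn-$\nu$ kernel on $D$-dimensional designs is $\tilde O(d_C^{2+D/\nu})$. We ask whether $d_C$ really measures hardness under the GP prior and, if it does not, what does.

Consider one design variable, three objectives and a thin vertical cone. The objective traces a space curve, and a point is dominated when another strand passes almost exactly above it. Seen from above, the Pareto front is a knot diagram with short gaps at the undercrossings, and the learner must locate these gaps. If the cross-section of the cone measures $\theta_1\times\theta_2$ with $\theta_1\ll\theta_2$, a typical gap has length of order $\theta_2$, although $d_C$ is of order $1/\theta_1$. With a fourth objective and a third thin direction, the strands no longer cross, and there is nothing to locate.

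We turn this picture into a general theorem. Our contributions are as follows:

- We define an explicit *effective hardness* $H_C$ in terms of all the widths of the cone.
- We give an algorithm for the continuous design space that uses $\tilde O(H_C)$ evaluations. For every sequence of cones with $d_C\to\infty$, this improves the guarantee of VOGP by a factor of at least $d_C^{1/\nu}$, up to logarithms.
- We prove that every algorithm needs $\tilde\Omega(H_C)$ evaluations under the same prior.
- We extend both bounds to fine finite design sets, the setting in which VOGP was analyzed.

## 2 Related Work

Ararat and Tekin (2023) introduced cone-ordered Pareto set identification with finitely many unrelated arms. They showed that its worst-case cost is quadratic in a single cone constant, the ordering complexity. Karagözlü et al. (2024) gave an adaptive algorithm for that setting. Xue et al. (2026) exhibit finite-armed instances in which more objectives make identification easier. Their mechanism, the accumulation of evidence across coordinates, differs from ours.

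For GP models and the componentwise order, Zuluaga et al. (2013) and Nika et al. (2025) prove upper bounds on finite and continuous design spaces, respectively. The closest work is Korkmaz et al. (2024), whose Theorem 1 and Matérn calculation (the proof in their Appendix B) give the guarantee quoted above. They leave guarantees on continuous design spaces open. We know of no earlier cone-dependent lower bound under a GP prior.

| Work | Model | Dependence on the cone | Lower bound |
|---|---|---|---|
| This work | GP, continuous or fine finite | $H_C$ | Yes |
| Korkmaz et al. (2024) | GP, finite | $d_C^{2+D/\nu}$ | No |
| Nika et al. (2025) | GP, continuous | Orthant only | No |
| Ararat and Tekin (2023) | Unrelated arms | Squared ordering complexity | Worst case |

Several of our tools are borrowed. Refining a partition near a low-dimensional set is standard in active learning (Castro and Nowak, 2008). Lemma 3 uses the variational argument for local surjectivity of Ekeland (1974) and Ioffe (1979). The threshold $q>2D$ is the general position count of Whitney (1936). Bump perturbations underlie the worst-case lower bounds of Scarlett et al. (2017), and Scarlett (2018) proves a lower bound under a GP prior for scalar optimization in one dimension.

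## 3 Background and problem definition

We maximize $f:\mathcal X=[0,1]^D\to\mathbb R^M$ with respect to a closed convex pointed cone $C$ with nonempty interior. The cone need not be polyhedral. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. We write $|\cdot|$ for Euclidean and operator norms, $\mathbb B$ for the unit ball, and $\nabla f$ for the $M\times D$ Jacobian. We set $\|f\|_{C^2}=\max_{j\le2}\sup_{\mathcal X}|\nabla^jf|$.

### 3.1 Widths of a cone

Let $K=C\cap\mathbb B$. By the theorem of John (1948), the ellipsoid $c+E$ of largest volume in $K$, with center $c$, satisfies
$$c+E\subseteq K\subseteq c+ME.$$
We call its semi-axes $\theta_1\le\dots\le\theta_M\le1$ the *widths* of $C$. We use its axes as coordinates and put $\|y\|_E=(\sum_iy_i^2/\theta_i^2)^{1/2}$. Since $0\in K$,
$$\|c\|_E\le M,\qquad \|y\|_E\le2M|y|\ \ (y\in C),\qquad y+\|y\|_E\,c\in C\ \ (y\in\mathbb R^M).\tag{1}$$
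In particular, $\theta_M\ge1/(2M)$.

The ordering hardness $d_C=\min\{|z|:z+\mathbb B\subseteq C\}$ sees only the smallest width. Indeed, $c/\theta_1+\mathbb B\subseteq C$, and $K$ contains a ball of radius $1/(d_C+1)\ge1/(2d_C)$. Hence $1/(2M\theta_1)\le d_C\le1/\theta_1$.

**Definition 1.** A sequence of cones is *$q$-thin* if $\theta_q\to0$ and $\underline\theta:=\inf\theta_{q+1}>0$ along the sequence.

Every sequence with $d_C\to\infty$ has a $q$-thin subsequence for some $1\le q<M$, so this definition loses no generality.

### 3.2 $(\epsilon,\delta)$-PAC Pareto set

We use the success condition of Korkmaz et al. (2024). The Pareto set $P^*$ consists of the designs $x$ for which no $x'$ has $f(x')-f(x)\in C\setminus\{0\}$. The gaps are
$$m(x,x')=\inf\{s\ge0:f(x')-f(x)-sK\not\subseteq\operatorname{int}C\},\qquad\Delta_x^*=\sup_{x'\in P^*}m(x,x').$$

**Definition 2.** Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. A set $P\subseteq\mathcal X$ is *valid* for $f$ if

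(i) for every $x\in P^*$, some $z\in P$ has $f(z)-f(x)\in C-\epsilon K$;

(ii) $\Delta^*_z\le2\epsilon$ for every $z\in P$.

The *sample complexity* $T^*(C)$ is the least $T$ such that some adaptive, possibly randomized algorithm makes at most $T$ evaluations and returns a valid set with probability at least $1-\delta$. The probability includes the draw of $f$.

By compactness, for every $x$ there is $x^*\in P^*$ with $f(x^*)-f(x)\in C$. We may therefore replace $P^*$ by $\mathcal X$ in (i) and in the definition of $\Delta^*_x$. Put
$$\rho(y)=\max\{t:y-tc\in C\},\qquad G(x)=\max_{x'\in\mathcal X}\rho(f(x')-f(x)).$$
By (1), $\rho$ is 1-Lipschitz for $\|\cdot\|_E$. Moreover, $\rho(0)=0$ and $G=0$ on $P^*$. Since $c\in K$, we have $\Delta^*_x\le G(x)$.

### 3.3 Modeling of the objective function

The function $f$ is a centered GP with known covariance $\tilde k(x,x')k^*$. Here $k^*$ is a positive definite $M\times M$ matrix and $\tilde k$ is a Matérn kernel of smoothness $\nu>2$, so its spectral density is comparable to $(1+|\xi|^2)^{-\nu-D/2}$. Let $\mu$ be the law of $f$ on $C^2(\mathcal X;\mathbb R^M)$. We use three standard facts. Their constants are unaffected by rotations of the objective space.

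**(F1)** Let $s=\lceil\nu\rceil-1$. Almost surely $f\in C^s$, and there is a finite random variable $Y$ with $|\nabla^sf(x)-\nabla^sf(x')|\le Yr^{\nu-s}\log(1/r)$ whenever $|x-x'|\le r\le1/2$. Indeed, the spectral density bounds the variance of these increments by $O(r^{2(\nu-s)}\log(1/r))$, and Dudley's modulus of continuity applies (Adler and Taylor, 2007, Sections 1.3–1.4).

**(F2)** For each $r_0>0$, the density of $(f(x),\nabla f(x),f(x'),\nabla f(x'))$ is bounded uniformly over $|x-x'|\ge r_0$. Its covariance is nonsingular because the spectral density is positive, and compactness gives uniformity.

**(F3)** The Cameron–Martin space $\mathbb H$ of $\mu$ consists of the restrictions of functions in the Sobolev space $H^{\nu+D/2}(\mathbb R^D;\mathbb R^M)$, with an equivalent norm (Kanagawa et al., 2018). For each $\phi\in\mathbb H$ there is a variable $\hat\phi(f)\sim\mathcal N(0,\|\phi\|_{\mathbb H}^2)$ such that, for measurable $F\ge0$,
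$$\int F\,d\mu=\int F(f+\phi)\,e^{-\hat\phi(f)-\|\phi\|_{\mathbb H}^2/2}\,d\mu(f).$$
Also, $\mu(\phi+\mathcal B)\ge e^{-\|\phi\|_{\mathbb H}^2/2}\mu(\mathcal B)>0$ for every centered ball $\mathcal B$ of $C^2$ (Bogachev, 1998).

From now on we fix a $q$-thin sequence, and all statements concern sufficiently late cones in it. Implicit constants may depend on $D$, $M$, the kernel, $\sigma$, $\epsilon$, $\delta$ and $\underline\theta$, but not otherwise on the cone. We put
$$p=1+(q-D)_+.$$

## 4 Method

If $q>2D$, we return $\mathcal X$. Otherwise we run *Refinement of Critical Pairs* (RCP), which rests on two observations.

First, to discard $x$ it suffices to know that a dominating design exists. If an estimation error at $x'$ can be compensated by moving $x'$ slightly, then existence can be certified while the errors are still much larger than the widths of the cone.

Second, only a few designs need protection from being discarded. Tile $\mathbb R^M$ by closed boxes with vertices in $\prod_i(\epsilon\theta_i/M)\mathbb Z$. For each box that meets $f(\mathcal X)$, choose a minimizer of $\sum_jx_j$ over its preimage and call it the *representative* of the box. RCP does not know the representatives, but it can test a necessary condition for being one.

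Fix $L\ge1$ with $\mu(\|f\|_{C^2}>L)\le\delta/4$, and let $r_0=\epsilon/(2ML)$ and $R=7DL$. At level $\ell$, RCP uses closed dyadic cubes of side $b=2^{-\ell}$ and the accuracy parameter $\lambda=\lambda_\ell=\ell^2b^\nu$.

### 4.1 Modeling

To model a cube $Q$, RCP places an equispaced grid of $(s+1)^D$ nodes in it and evaluates each node $\lceil b^{-2\nu}\rceil$ times. It interpolates the averages by a polynomial $\hat f_Q$ of degree at most $s$ in each variable.

The *data* of a design $x$ are $(x,f(x),\nabla f(x))$. The *estimated data* of $Q$ are $(x_Q,\hat f_Q(x_Q),\nabla\hat f_Q(x_Q))$, where $x_Q$ is its center.

### 4.2 Testing

For a tolerance $r\ge0$, let
$$J_r(x)=\{j:r<x_j<1-r\},\qquad I_r(y)=\{i:\operatorname{dist}(y_i,(\epsilon\theta_i/M)\mathbb Z)\le r\}.$$
We apply three tests to data $(x,y,A)$ and $(x',y',A')$.

- $(x,y,A)$ is a *candidate* if $J_r(x)=\emptyset$, or if some unit vector $w$ supported on $I_r(y)$ has $|w^\top A(e_j-e_{j'})|\le r$ for all $j,j'\in J_r(x)$.
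- The two are *close* if $|y_i-y_i'|\le4ML\theta_i+r$ for all $i$.
- $(x',y',A')$ is *$\lambda$-critical* if some unit vector $w$ has $|w_i|\theta_i\le\lambda$ for all $i$ and $|w^\top A'e_j|\le r$ for all $j\in J_r(x')$.

The tests are *stable*: if a test is passed with tolerance $r$ and each of the three components of the data moves by at most $\eta$, then it is passed with tolerance $r+2\eta$.

### 4.3 Discarding and refining

The analysis fixes a large constant $\ell_0$ and then a small dyadic constant $\beta\le\min\{2^{-\ell_0},M^{-1/2}\}$. Let $\ell_*$ be the first level $\ell\ge\ell_0$ with $\lambda_\ell<\beta\theta_p$.

**Algorithm 1 (RCP).** Start with $P=\mathcal X$ and the list of all ordered pairs of level-$\ell_0$ cubes at distance at least $r_0$ from each other. For $\ell=\ell_0,\dots,\ell_*$, model all cubes in the list. Test the estimated data of each listed pair $(Q,Q')$ with tolerance $Rb$, and apply the first rule that fits.

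1. If $Q$ is not a candidate, remove $Q$ from $P$.
2. If $Q$ and $Q'$ are not close, do nothing.
3. If $Q'$ is not $\lambda$-critical, remove from $P$ every $x\in Q$ such that
$$\rho(\hat f_{Q'}(x')-\hat f_Q(x)+v)>2\epsilon\quad\text{for some }x'\in Q'\text{ and }|v|\le\epsilon\lambda/2.$$
4. Otherwise, call the pair *unresolved*.

The next list consists of the $4^D$ pairs of children of each unresolved pair. After level $\ell_*$, return $P$.

## 5 Main theoretical results and analysis

For $b,\lambda\in(0,1]$, put $\omega_i=\min\{1,\lambda/\theta_i\}$ for $i\le M$ and $\omega_i=0$ for $i>M$. Define
$$N(b,\lambda)=\prod_{i=2}^{D+1}\max\Big\{1,\frac{\omega_i}b\Big\}\prod_{i=D+1}^M\max\{b,\theta_i\},\qquad\Phi(\lambda)=\lambda^{-2}N(\lambda^{1/\nu},\lambda).$$
Empty products equal 1. Informally, learning $f$ to accuracy $\lambda$ costs $\lambda^{-2}$ evaluations per cube of side $\lambda^{1/\nu}$. The first product counts the critical cubes, and the second is the fraction of them that are close to a candidate.

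**Definition 3.** For $q\le2D$, the *effective hardness* is $H_C=\max_{p\le j\le q}\Phi(\theta_j)$.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Along a $q$-thin sequence, eventually $T^*(C)=0$ if $q>2D$, and*
$$T^*(C)\lesssim H_C\log^{D+5}H_C\quad\text{if }q\le2D.$$

**Theorem 2.** *Let $q\le2D$. There is $\delta_0>0$, depending only on $D$, $M$, the kernel and $\underline\theta$, such that for all $\epsilon\in(0,1]$ and $\delta\le\delta_0$, eventually*
$$T^*(C)\gtrsim H_C/\log^{D/\nu}H_C.$$

**Corollary 1.** *Let $q\le2D$ and $\delta\le\delta_0$. If $\theta_1\asymp\theta_q$, then*
$$T^*(C)=\tilde\Theta\big(d_C^{\,2+\min\{q-1,\;2D-q\}/\nu}\big).$$

*Proof.* For $\lambda\asymp\theta_1$ and $b=\lambda^{1/\nu}$, the two products in $N$ are of order $b^{-\min\{q-1,D\}}$ and $b^{(q-D)_+}$. ∎

**Remark 1.** If $q>D$, then $H_C$ does not depend on $\theta_1,\dots,\theta_{q-D}$. The ordering hardness can then be increased arbitrarily without changing either bound.

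The following properties of $H_C$ are used in both proofs. The upper bound in (a) gives the improvement over VOGP stated in the introduction.

**Lemma 1.** *(a) $\theta_p^{-2}\lesssim H_C\le\theta_p^{-2-(D-1)/\nu}$. (b) $\Phi(\lambda)\lesssim H_C$ for $\beta\theta_p\le\lambda\le1$.*

*Proof.* Let $b=\lambda^{1/\nu}$. At $\lambda=\theta_p$, the first product is at least $b^{-(p-1)}$ and the second is at least $b^{p-1}\underline\theta^M$. For any $\lambda$, the factors with index $D+1$ multiply to at most 1. This is clear if $M\le D$, and otherwise follows from $\omega_{D+1}\theta_{D+1}\le\lambda\le b$. Hence $N\le b^{-(D-1)}$, which proves (a).

Between consecutive widths, $\Phi$ is a product of maxima of monomials in $\lambda$. So $\log\Phi$ is convex in $\log\lambda$ there, and is largest at an endpoint. Also, $\Phi\lesssim1$ on $[\underline\theta,1]$, and $\Phi\asymp\Phi(\theta_p)$ on $[\beta\theta_p,\theta_p]$. This proves (b). ∎

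### 5.1 Proof of Theorem 1

We first show that RCP is correct if no pair remains unresolved. We then count the unresolved pairs.

**Lemma 2.** *If $\ell_0$ is large enough, the following event $\mathcal E$ has probability at least $1-\delta/2$: $\|f\|_{C^2}\le L$, and on every modeled cube $Q$,*
$$|\hat f_Q-f|\le\epsilon\lambda/4,\qquad|\nabla\hat f_Q-\nabla f|\le b.$$

*Proof.* Generate the noise for all levels, cubes and nodes in advance. The averaged noise at a node exceeds $\ell b^\nu$ in norm with probability at most $2Me^{-\ell^2/(2M\sigma^2)}$. There are $(s+1)^D2^{\ell D}$ nodes at level $\ell$, so the union bound over $\ell\ge\ell_0$ tends to 0 as $\ell_0\to\infty$.

Interpolation reproduces the degree-$s$ Taylor polynomial of $f$ at $x_Q$. By scaling, it maps node values of size 1 to a polynomial of size $O(1)$ with gradient $O(1/b)$. By (F1), the two errors are thus $O((1+Y)\ell b^\nu)$ and $O((1+Y)\ell b^{\nu-1})$. Bound $Y$ outside an event of probability $\delta/8$. Since $\lambda=\ell^2b^\nu$ and $\nu>2$, the claim follows. ∎

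We also take $\ell_0$ so large that $2\sqrt D\,2^{-\ell_0}\le r_0$ and $\lambda\le b^2$ at all levels $\ell\ge\ell_0$.

On $\mathcal E$, the estimated data of $Q$ are within $3DLb$ of the data of any design at distance at most $b$ from $Q$. Stability gives the following.

$(\ast)$ *If designs within distance $b$ of modeled cubes pass a test with tolerance $b$, then the cubes pass it with tolerance $Rb$.*

**Lemma 3.** *Let $\lambda\le b^2$, $x'\in\mathcal X$ and $|v|\le\epsilon\lambda$. There is a design $z$ with $|z-x'|\le b$ such that either $\|f(z)-f(x')-v\|_E\le\epsilon$, or $z$ is $\lambda$-critical with tolerance $b$.*

*Proof.* Let $(z,y)\in\mathcal X\times\mathbb R^M$ minimize
$$|f(z)-f(x')-v-y|+\lambda\|y\|_E+b|z-x'|.$$
The value at $(x',0)$ is at most $\epsilon\lambda$, so $\|y\|_E\le\epsilon$ and $|z-x'|\le b$. If the vector in the first term is zero, the first alternative holds. Otherwise, let $w$ be its direction. Varying $y_i$ gives $|w_i|\le\lambda/\theta_i$. Varying $z_j$ for $j\in J_0(z)$ gives $|w^\top\partial_jf(z)|\le b$. ∎

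Call $(x,x')$ *violating* if $y=f(x')-f(x)$ has $\rho(y)>2\epsilon$. In this case $y\in C$, and (1) gives $2\epsilon<\|y\|_E\le2M|y|$. If $\|f\|_{C^2}\le L$, every violating pair therefore satisfies
$$|x-x'|\ge2r_0,\qquad|y_i|\le4ML\theta_i\quad\text{for all }i.\tag{2}$$

**Lemma 4.** *On $\mathcal E$, if no pair is unresolved at level $\ell_*$, then RCP returns a valid set.*

*Proof.* We first show that Rule 1 never removes a representative $z$. By $(\ast)$, it suffices that $z$ is a candidate with tolerance 0. Suppose $J=J_0(z)$ is nonempty, and let $I=I_0(f(z))$. When only the coordinates in $J$ vary, $z$ locally minimizes $\sum_jx_j$ subject to $f_i(x)=f_i(z)$ for $i\in I$. The multiplier rule gives $(w_0,w)\ne0$, with $w$ supported on $I$, such that $w^\top\partial_jf(z)=w_0$ for all $j\in J$. Then $w\ne0$, and $w/|w|$ is the required vector.

Next, suppose Rule 3 removes $x$. On $\mathcal E$, we have $\rho(f(x')+v-f(x))>2\epsilon$ for some $x'\in Q'$ and $|v|\le\epsilon\lambda$. Since $Q'$ is not critical, $(\ast)$ excludes the second alternative of Lemma 3. The first alternative gives $G(x)>\epsilon$.

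Now let $x^*\in P^*$, and let $z$ represent a box containing $f(x^*)$. Then $\|f(z)-f(x^*)\|_E\le\epsilon$, so $G(z)\le\epsilon$ and $z$ is never removed. By (1), $f(z)-f(x^*)+\epsilon c\in C$. This proves (i).

Finally, suppose $(x,x')$ is violating and $x$ is returned. By (2), $(x,x')$ lies in a pair of the initial list. For any listed pair containing it, Rule 2 is excluded by (2) and $(\ast)$, while Rules 1 and 3 would remove $x$. So it lies in an unresolved pair at every level, a contradiction. Hence $\Delta^*_x\le G(x)\le2\epsilon$ on $P$, which is (ii). ∎

The next lemma bounds the volume of the Jacobians that pass a test.

**Lemma 5.** *Let $1\ge\omega_1\ge\omega_2\ge\dots\ge0$ be any sequence with $\omega_i=0$ for $i>M$, and let $d\le D$ and $b\le1$. Consider the $M\times d$ matrices $A$ with entries in $[-2L,2L]$ for which some unit vector $w$ has $|w_i|\le\omega_i$ for all $i$ and $\|w^\top A\|_\infty\le2Rb$. Their Lebesgue measure is $O(\prod_{i=2}^{d+1}\max\{b,\omega_i\})$.*

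*Proof.* Some $k$ has $\omega_k\ge|w_k|\ge M^{-1/2}$. Fix $k$ and the rows $A_i$ with $i\ne k$. The row $A_k$ must lie in the zonotope
$$\sqrt M\Big(\sum_{i\ne k}[-\omega_i,\omega_i]A_i+[-2Rb,2Rb]^d\Big).$$
Its volume is a sum of absolute determinants of $d$ generators. Up to a constant, this is at most the product of the $d$ largest numbers $\max\{b,\omega_i\}$ with $i\ne k$, where indices $i>M$ are allowed. The numbers with $i\le k$ lie in $[M^{-1/2},1]$, so omitting index 1 instead of $k$ costs a constant factor. Integrate over the other rows and sum over $k$. ∎

Let $Z(b,\lambda)$ count the pairs of dyadic cubes of side $b$ whose centers are at least $r_0$ apart and whose true data at the centers pass all three tests with tolerance $2Rb$.

**Lemma 6.** *$\mathbb E[Z(b,\lambda)\mathbf 1_{\|f\|_{C^2}\le L}]\lesssim N(b,\lambda)$, with a constant depending only on $D$, $M$, $L$, $\epsilon$ and the kernel.*

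*Proof.* By (F2), it suffices to sum, over pairs of centers $(x,x')$, the Lebesgue measure of the tuples $(y,A,y',A')$ with components bounded by $L$ that pass the tests. Write $\tau_i=\max\{b,\theta_i\}$.

There are $O(b^{-d})$ centers $x'$ with $|J_{2Rb}(x')|=d$. By Lemma 5, summing over $x'$ and integrating over $A'$ contributes at most a constant times
$$\max_{d\le D}\,b^{-d}\prod_{i=2}^{d+1}\max\{b,\omega_i\}=\prod_{i=2}^{D+1}\max\{1,\omega_i/b\}.$$

Now fix $y'$, the number $d=|J_{2Rb}(x)|$, and the set $I=I_{2Rb}(y)$. Let $n=|I|$. Closeness confines $y_i$ to an interval of length $O(\tau_i)$. For $i\in I$, the admissible values of $y_i$ have measure $O(b)$. This is immediate if $\theta_i\le b$. If $\theta_i>b$, only $O(1)$ points of $(\epsilon\theta_i/M)\mathbb Z$ are within $2Rb$ of the interval.

The admissible matrices $A$ have measure $O(b^{(d-n)_+})$. This is trivial for $d=0$, and there are none if $d\ge1$ and $n=0$. Otherwise, apply Lemma 5 to the $d-1$ differences between one column indexed by $J_{2Rb}(x)$ and the others, with the sorted indicator of $I$ as the sequence.

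Summing over $x$ and integrating over $(y,A)$ thus contributes at most a constant times
$$b^{-d+n+(d-n)_+}\prod_{i\notin I}\tau_i=b^{(n-d)_+}\prod_{i\notin I}\tau_i\le\prod_{i=D+1}^M\tau_i.$$
For the inequality, replace the factors $b$ by factors $\tau_i$ with distinct $i\in I$. The product then involves $M-\min\{n,d\}\ge M-D$ distinct indices, and $\tau_1\le\dots\le\tau_M\le1$. Sum over $d$ and $I$, and integrate over $y'$. ∎

We now complete the proof.

*The case $q>2D$.* Take a dyadic $b\asymp\theta_q$. If $\|f\|_{C^2}\le L$ and a violating pair exists, then by (2) two cube centers at distance at least $r_0$ have values whose first $q$ coordinates differ by $O(b)$. By (F2) and a union bound, this has probability $O(b^{q-2D})\to0$. If there is no violating pair, $\mathcal X$ is valid.

*Resolution of all pairs.* Let $q\le2D$. If $p=1$, then $\lambda_{\ell_*}<\theta_1/\sqrt M$. No unit vector has $|w_i|\theta_i\le\lambda_{\ell_*}$ for all $i$, so no cube is critical at level $\ell_*$.

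Suppose $p\ge2$. Eventually $\theta_q\le\beta$ and $2^{-\ell_*}\le\beta$. On $\mathcal E$, stability shows that the ancestors of side $\beta$ of a pair unresolved at level $\ell_*$ are counted by $Z(\beta,\beta\theta_p)$. For $\lambda=\beta\theta_p$ we have $\omega_i\le\beta$ whenever $i\ge p$. Therefore
$$N(\beta,\beta\theta_p)\le\beta^{-(p-2)}\beta^{q-D}=\beta.$$
By Lemma 6, we can choose the constant $\beta$ so that $\mathcal E$ and an unresolved pair at level $\ell_*$ occur together with probability at most $\delta/4$.

*Number of evaluations.* Level $\ell_0$ costs $O(1)$. For $\ell<\ell_*$, on $\mathcal E$ there are at most $Z(b,\lambda_\ell)$ unresolved pairs at level $\ell$. Each causes $O(b^{-2\nu})$ evaluations at the next level. Since $b=\ell^{-2/\nu}\lambda_\ell^{1/\nu}$, Lemma 1(b) gives
$$b^{-2\nu}N(b,\lambda_\ell)\le\ell^{4+2D/\nu}\Phi(\lambda_\ell)\lesssim\ell^{D+4}H_C.$$
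By Lemma 1(a), $\ell_*\lesssim\log H_C$. So, by Lemma 6, the total cost times $\mathbf 1_{\mathcal E}$ has expectation $O(H_C\log^{D+5}H_C)$. Stop RCP if it reaches $4/\delta$ times this bound. By Markov's inequality and Lemma 4, the failure probability is at most $\delta/2+\delta/4+\delta/4$. ∎

### 5.2 Proof of Theorem 2

Fix $p\le j\le q$, and put $\lambda=\theta_j$ and $b=(\lambda\log(1/\lambda))^{1/\nu}$. Since $\log(1/\lambda)\lesssim\log H_C$, it suffices to prove
$$T^*(C)\gtrsim\Phi(\lambda)/\log^{D/\nu}(1/\lambda).\tag{3}$$
We construct an event of constant prior probability on which one patch of designs dominates part of another. Along the edge of the dominated part, many separate bumps of height $O(\lambda)$ each force a different answer.

Write $f=(h,g)$ and $c=(c_h,c_g)$, where the first block has $q$ coordinates. Let $d=\min\{q,D\}$ and $n=\min\{q,D+1\}$. Then $q-d=p-1$ and $p\le n$.

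**Step 1: a template.** Choose a linear map $S:\mathbb R^d\to\mathbb R^q$ with $(Sv)_i=v_i$ for $i\le d$, whose range is complementary to $\operatorname{span}(e_2,\dots,e_p)$. It exists because this span and $\operatorname{span}(e_{d+1},\dots,e_q)$ have equal dimension, and hence a common complement.

Fix disjoint closed balls $U,V$ in the interior of $\mathcal X$, with centers $x_U,x_V$. Take a smooth $h_0:\mathbb R^D\to\mathbb R^q$ that is given on $U$ and $V$, respectively, by
$$h_0(x_U+u)=(-|u|^2/2,\,u_1,\dots,u_{n-1},\,0,\dots,0),\qquad h_0(x_V+v)=S(v_1,\dots,v_d).$$
Let $\chi$ be smooth, supported in $U$, and equal to 1 near $x_U$.

For $x'=x_U+u$, $x=x_V+(v,0)$ and $w=(1,w_2,\dots,w_n,0,\dots,0)\in\mathbb R^q$, consider the $D+q$ equations
$$w^\top\nabla h(x')=0,\qquad h(x')-h(x)=y.\tag{4}$$
The unknown is $\xi=(u,v,w_2,\dots,w_p)\in\mathbb R^D\times\mathbb R^d\times\mathbb R^{p-1}$. The parameters are $h\in C^2$, $y$, and $w_{p+1},\dots,w_n$.

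When $h=h_0$ and the other parameters vanish, $\xi=0$ is a solution. The linearized equations there read $u=(w_2,\dots,w_p,0,\dots,0)$ and $\sum_{i=2}^pw_ie_i=Sv$. By the choice of $S$, they force $\xi=0$.

The implicit function theorem gives a small ball $\Xi$ around 0 and $0<\gamma\le\underline\theta/4$ with the following property. Whenever $\|h-h_0\|_{C^2}\le2\gamma$, $|y|\le\gamma$ and $|w_i|\le\gamma$ for $i>p$, the system (4) has a unique solution in $\Xi$, and it depends continuously on the parameters. By shrinking $\Xi$ and $\gamma$, we also ensure:

- **(a)** $|w_i|\le1$ for all $i$, $x\in V$, $\chi(x')=1$, and $x'$ stays a fixed distance from $\partial U$.
- **(b)** $w^\top h$ is concave on $U$, so $x'$ maximizes it there.
- **(c)** $|\sum_{i=2}^nt_i\nabla h_i|\ge|t|/2$ on $U$ for all $t\in\mathbb R^{n-1}$.
- **(d)** On $V$, the map $v\mapsto(h_1,\dots,h_d)(x_V+(v,0))$ shrinks distances by a factor of at most 2.

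Let $\kappa=14M$, $f_0=(h_0,\kappa\chi c_g)$ and $\mathcal G=\{f:\|f-f_0\|_{C^2}\le\gamma\}$. The norm $\|f_0\|_{\mathbb H}$ is bounded uniformly in the cone. By (F3), $\mu(\mathcal G)\ge\pi_0$ for some $\pi_0>0$ that depends only on $D$, $M$, the kernel and $\underline\theta$. Set $\delta_0=\pi_0/8$.

**Step 2: alternatives.** Consider parameters $a=(t_{d+1},\dots,t_q,w_{p+1},\dots,w_n)$ in the box
$$|t_i|\le\theta_i,\qquad|w_i|\le\gamma\omega_i.\tag{5}$$
Put $t=(0,\dots,0,t_{d+1},\dots,t_q)\in\mathbb R^q$. For $f\in\mathcal G$, let $(x',x,w)$ solve (4) with
$$y=\kappa c_h+t-\alpha\lambda e_1,$$
where the constant $\alpha$ is chosen below. Since $|y|=O(\theta_q)$, this is eventually allowed. We have
$$|w_i|\theta_i\le\lambda\quad\text{for all }i.\tag{6}$$
For $i\le p$ this follows from $\lambda\ge\theta_p$, and for $i>p$ from (5).

Partition $\mathbb R^D$ into half-open cubes of side $b$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $(-1,1)^D$ and equal to 1 near $[-1/2,1/2]^D$. Define
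$$\phi_Q=\alpha\lambda\,\psi((\cdot-x_Q)/b)\,e_1.$$
Scaling and (F3) give
$$\|\phi_Q\|_{C^2}\lesssim\lambda/b^2\to0,\qquad\|\phi_Q\|_{\mathbb H}\lesssim\lambda b^{-\nu}=1/\log(1/\lambda).\tag{7}$$
Let $Q(a,f)$ be the cube containing $x'$, and let $f^a=f+\phi_{Q(a,f)}$. By (a), this bump is eventually supported in $U$.

**Lemma 7.** *For a suitable constant $\alpha$, no set is valid for both $f$ and $f^a$.*

*Proof.* Let $P$ be valid for $f$. By condition (i) applied to $x$, some $z\in P$ has $\zeta:=f(z)-f(x)\in C-K$. By (1),
$$\|\zeta\|_E\le2M(|\zeta|+2)\le B,\tag{8}$$
where the constant $B$ comes from the uniform bound on functions in $\mathcal G$ and does not depend on $\alpha$.

If $z\in U$, then (b) and (6) give
$$-\sqrt M\lambda B\le w^\top(h(z)-h(x))\le w^\top y\le\sqrt M\lambda(\kappa+1)M-\alpha\lambda.$$
Choose $\alpha>\sqrt M(B+(\kappa+1)M)$, so that this is impossible.

Hence $z\notin U$. It follows that $f^a(z)=f(z)$ and $|g(z)-g(x)|\le2\gamma\le1/2$. Also, $|h(z)-h(x)|\le B\theta_q\le1/2$ eventually. So $|\zeta|\le1$, and (8) improves to $\|\zeta\|_E\le6M$.

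By construction, $f^a(x')-f(x)=\kappa c+(t,\eta)$ with $|\eta|\le2\gamma\le\underline\theta$, and so $\|(t,\eta)\|_E\le M$. Since $K\subseteq2ME$,
$$f^a(x')-f^a(z)-3K\subseteq14Mc+13ME\subseteq\operatorname{int}C.\tag{9}$$
Under $f^a$, therefore, $\Delta_z^*\ge m(z,x')\ge3>2\epsilon$, and $P$ violates (ii). ∎

**Lemma 8.** *There is a finite set $\mathcal A$ of parameters, independent of $f$, such that:*

1. *$|\mathcal A|\gtrsim N(\lambda^{1/\nu},\lambda)/\log^{D/\nu}(1/\lambda)$;*
2. *for each $f\in\mathcal G$, the cubes $Q(a,f)$, $a\in\mathcal A$, are distinct;*
3. *for each $a\in\mathcal A$, the map $f\mapsto f^a$ is injective on $\mathcal G$.*

*Proof.* Fix $f$ and compare the solutions for parameters $a$ and $\tilde a$. The first equation of (4) and (c) give $|w-\tilde w|\lesssim|x'-\tilde x'|$. The first $d$ coordinates of $y$ do not depend on $a$, so the second equation and (d) give $|x-\tilde x|\lesssim|x'-\tilde x'|$. Its remaining coordinates give the same bound for $|t-\tilde t|$. Thus $|a-\tilde a|\le\Gamma|x'-\tilde x'|$ for a constant $\Gamma$.

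Let $\mathcal A$ consist of the points of $2\Gamma\sqrt D\,b\,\mathbb Z^{n-1}$ in the box (5). Claim 2 follows, and
$$|\mathcal A|\gtrsim\prod_{i=d+1}^q\max\{1,\theta_i/b\}\prod_{i=p+1}^n\max\{1,\omega_i/b\}.$$
There are $n-1\le D$ factors. Replacing $b$ by $b_0=\lambda^{1/\nu}$ thus increases the right side by a factor of at most $\log^{D/\nu}(1/\lambda)$, and turns it into
$$b_0^{-(p-1)}\prod_{i=p+1}^n\max\{1,\omega_i/b_0\}\prod_{i=D+1}^q\max\{b_0,\theta_i\}.$$
This is at least $N(b_0,\lambda)$, because $\omega_i=1$ for $i\le p$ and eventually $\omega_i\le\lambda/\underline\theta\le b_0$ for $i>q$. Claim 1 follows.

Finally, the bump is constant near $x'$ and vanishes at $x$. So the same $\xi$ solves (4) for the first block of $f^a$, with $y=\kappa c_h+t$. By (7), this block is within $2\gamma$ of $h_0$. Uniqueness shows that $f^a$ and $a$ determine $\xi$, hence $Q(a,f)$, and hence $f$. ∎

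**Step 3: change of measure.** Consider an algorithm with budget
$$T\le\frac{\sigma^2|\mathcal A|}{2^D\alpha^2\lambda^2}.\tag{10}$$
For a fixed objective $f$, let $\mathbb P_f$ be the law of its observations and output, and let $\operatorname{err}(f)$ be its failure probability. Each design lies in the support of at most $2^D$ bumps. For $f\in\mathcal G$, the chain rule for relative entropy and Lemma 8(2) give
$$\sum_{a\in\mathcal A}\mathrm{KL}(\mathbb P_f\|\mathbb P_{f^a})\le\frac{2^DT\alpha^2\lambda^2}{2\sigma^2}\le\frac{|\mathcal A|}2.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Lemma 7 yields
$$\operatorname{err}(f)+\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\operatorname{err}(f^a)\ge\frac12.\tag{11}$$

Let $\mathcal G'$ consist of those $f\in\mathcal G$ with $\hat\phi_Q(f)+\|\phi_Q\|_{\mathbb H}^2/2\le1$ for every cube $Q$ meeting $\mathcal X$. By (7) and a Gaussian tail bound for these $O(b^{-D})$ cubes, $\mu(\mathcal G')\ge\pi_0-o(1)$.

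Fix $a$, and let $\mathcal G_Q'=\{f\in\mathcal G':Q(a,f)=Q\}$. The sets $\mathcal G'_Q+\phi_Q$ are disjoint by Lemma 8(3). By (F3),
$$\int_{\mathcal G'}\operatorname{err}(f^a)\,d\mu(f)\le e\sum_Q\int_{\mathcal G'_Q+\phi_Q}\operatorname{err}\,d\mu\le e\int\operatorname{err}\,d\mu.$$
Integrating (11) over $\mathcal G'$, we obtain
$$\int\operatorname{err}\,d\mu\ge\frac{\pi_0-o(1)}{2(1+e)}>\delta_0.$$
So no budget satisfying (10) suffices. Together with Lemma 8(1), this proves (3). ∎

## 6 Examples

Throughout this section, $\delta\le\delta_0$.

**Two objectives.** For the planar cones of Korkmaz et al. (2024) with opening angle tending to zero, $q=1$. The sample complexity is $\tilde\Theta(d_C^2)$ for every $D$ and every $\nu>2$.

**Three objectives.** Suppose $q=2$. If $D=1$, then $H_C\asymp\theta_2^{-2}$, as the knot diagram suggests. If $D\ge2$, then $H_C\asymp\theta_1^{-2}\max\{1,\theta_1^{1-1/\nu}/\theta_2\}$.

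**Nested cones.** Let $\theta\to0$ and
$$C^{(q)}=\{y:|y_i|\le\theta y_M\text{ for }i\le q,\ \ |y_i|\le y_M\text{ for }q<i<M\}.$$
These polyhedral cones decrease as $q$ grows, and all have $d_C\asymp1/\theta$. For $D=3$, $M=8$ and $\nu=5/2$, the exponents of $d_C$ are as follows.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| VOGP guarantee | 3.2 | 3.2 | 3.2 | 3.2 | 3.2 | 3.2 | 3.2 |
| Optimal | 2 | 2.4 | 2.8 | 2.8 | 2.4 | 2 | no evaluations |

## 7 Conclusion

We determined, up to logarithmic factors, how the ordering cone affects the sample complexity of vector optimization under Matérn priors with $\nu>2$. The answer depends on the whole profile of widths and on how the number of thin directions compares with the design dimension. Our results treat $\epsilon$, $\delta$, $D$ and $M$ as constants, and they count evaluations but not computation. The joint dependence on the cone and $\epsilon$ remains open, as does the case $\nu\le2$.

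## Appendix A Finite design sets

Theorems 1 and 2 remain true for any finite design set, which may depend on the cone, such that every point of $[0,1]^D$ is within $\theta_1^2$ of a design. Rounding a point to the nearest design changes an $L$-Lipschitz objective by at most $L\theta_1^2$ in Euclidean norm, and by at most $L\theta_1=o(1)$ in $\|\cdot\|_E$.

For the upper bound with $q>2D$, return all designs. Otherwise, run RCP on the cube with accuracy $\epsilon/2$, and round all nodes and outputs. Up to level $\ell_*$, we have $b^\nu\gtrsim\theta_p/\log^2(1/\theta_p)$. The bias at the nodes is thus $o(b^\nu)$, and Lemma 2 is unaffected.

Every design is weakly dominated by a Pareto point of the cube. The rounded representative of that point is returned, and their values differ by at most $\epsilon/2+o(1)$ in $\|\cdot\|_E$. This gives (i). Every rounded output has $G\le\epsilon+o(1)$, which gives (ii).

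For the lower bound, only Lemma 7 changes. Apply condition (i) to the rounding of $x$, and use the rounding of $x'$ as the dominating design. The bounds in $\|\cdot\|_E$ change by $o(1)$, which the slack in the choice of $\alpha$ and in (9) absorbs.

## References

- Adler, R. J., and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
- Ararat, Ç., and Tekin, C. (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.
- Castro, R. M., and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54.
- Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, 47.
- Ioffe, A. D. (1979). Regular points of Lipschitz functions. *Transactions of the AMS*, 251.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
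- Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
- Karagözlü, E. M., Yıldırım, Y. C., Ararat, Ç., and Tekin, C. (2024). Learning the Pareto set under incomplete preferences: Pure exploration in vector bandits. *AISTATS*.
- Korkmaz, İ. O., Yıldırım, Y. C., Ararat, Ç., and Tekin, C. (2024). Vector optimization with Gaussian process bandits. arXiv:2412.02484.
- Nika, A., Elahi, S., Ararat, Ç., and Tekin, C. (2025). Beyond grids: Multi-objective Bayesian optimization with adaptive discretization. *Transactions on Machine Learning Research*.
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Whitney, H. (1936). Differentiable manifolds. *Annals of Mathematics*, 37.
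- Xue, B., Cheng, J., Wan, Y., and Qiu, S. (2026). When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577.
- Zuluaga, M., Sergent, G., Krause, A., and Püschel, M. (2013). Active learning for multi-objective optimization. *ICML*.
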